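# Optimal Search with Rank-Based Inadmissible Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpas and Domshlak (2012) proved that any library of shortcuts soundly approximates the intended effects of a STRIPS plan prefix, and thus yields an inadmissible heuristic that preserves optimality. We strengthen this result with guarantees on accuracy and on search effort. Our estimate weighs all shortcuts jointly by a rank computation, in time polynomial in the task and the library. With it, a variant of $A^*$ returns an optimal plan. Along that plan, and on every set of facts that the remaining budget can pay for, the closed list is as informative as the library of *all* paths.

The search expands at most $(\Delta+1)\,m\binom{d+q}{q}$ paths. Here $\Delta$ is the initial error of a base heuristic, $q$ is the number of uses of designated facts that $\Delta$ pays for, and each state within the cost bound must arise from one of $m$ sets by removing at most $d$ designated facts. The search is not told these sets. The bound is worst-case tight up to a factor polynomial in $d+q$, even for exact hitting sets over all shortcuts. On explicit synthetic tasks our search takes polynomial time, while landmark cost partitioning needs superpolynomially many expansions with every library.

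## Introduction

Even an almost perfect admissible heuristic can leave $A^*$ with exponentially many states to expand (Helmert and Röger 2008). Optimality, however, only needs safe estimates along one optimal plan (Dechter and Pearl 1985). Karpas and Domshlak (2012) built a domain-independent technique on this fact. If a path $\pi'$ is preferable to a path $\pi$, then continuing $\pi$ is worthwhile only if the continuation needs a fact that $\pi'$ does not supply. Their main result is that any library of such *shortcuts* gives a superset of the intended effects of $\pi$, described by one landmark per shortcut. Cost partitioning then turns the landmarks into an estimate.

That result establishes soundness, and it holds just as well for the empty library. It leaves open which library to use, and learning richer shortcut rules later brought little gain (Karpas and Domshlak 2013). It also leaves open how much search the inference saves.

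We address both questions with one procedure (Theorem 4). Its library is its own closed list. We prove that, within the cost bound, no other library refutes any additional candidate for an intended effect. Its estimate comes from linear dependencies among the end states of the shortcuts. This lets us bound the number of expansions by the dimension of a vector space. We then show that solving the landmark hitting set problems exactly would not substantially improve the bound (Theorem 5), and that landmark cost partitioning cannot attain it with any library (Theorem 6).

To see what joint reasoning adds, consider a robot with tools $1,\dots,6$ that loses two tools whichever way it crosses a river. On the far side, each action that needs a tool needs just one and costs 1. Suppose six known crossings lose the six pairs from $\{1,2,3,4\}$, and a seventh, more expensive crossing loses $\{5,6\}$. The seventh is justified only by a continuation that uses a tool from each of the six pairs. Optimal cost partitioning over these landmarks gives 2, although three tools are needed. Our estimate gives 3. It maps the crossings to vectors in a six-dimensional space, where the seventh depends on the first six, and this dependency proves that two tools cannot suffice.

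The closest later work is on contrastive heuristics (Tollund, Larsen, and Torralba 2025). For a pair of states, they construct an automaton for plans from one that are dominated by the other, and use it in inadmissible estimates that depend on the search so far. Dominance pruning (Torralba and Hoffmann 2015) and dominance-based propagation of estimates (Salerno Garmendia, Fišer, and Torralba 2026) also rest on relations between two states. These relations can be richer than the inclusion of fact sets used here. Christen et al. (2025) give general optimality conditions for heuristics that change during search. To our knowledge, none of these works gives a bound like ours. With the closed list as library, the size of a smallest possible intended effect is a form of novelty (Lipovetzky and Geffner 2012), which Groß, Torralba, and Fickert (2020) interpret as an unsafe approximation of dominance. We use a tractable lower bound on it, in a safe way.

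Our counting argument comes from the theory of representative sets. The binomial coefficient is that of the two families theorem (Bollobás 1965; Lovász 1977; Frankl 1982). Encoding a set by the roots of a polynomial appears in Blokhuis (1990), and selecting representatives by linear algebra in Fomin et al. (2016) and Wahlström (2023). In such algorithms, the designer supplies the table of partial solutions and the sizes of the sets. Our estimate receives neither, and its bound holds for all decompositions of the state space at once.

## Preliminaries

We use STRIPS tasks $\Pi=\langle P,A,\mathcal C,s_0,\{p_g\}\rangle$ with non-negative costs, which are rational whenever running time is discussed. The goal fact $p_g\notin s_0$ is added only by the action END. A state is any subset of $P$. Action $a$ is applicable in $s$ if $\mathsf{pre}(a)\subseteq s$, and leads to $s[\![a]\!]=(s\setminus\mathsf{del}(a))\cup\mathsf{add}(a)$. For a set or sequence of actions $\beta$, let $\mathsf{pre}(\beta)$ be the union of their preconditions. If $\beta$ is applicable in $s$, then it is applicable in every superset of $s\cap\mathsf{pre}(\beta)$.

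A *path* is an action sequence $\pi$ applicable in $s_0$. Its end state is $s_\pi$, and it *achieves* $X$ if $X\subseteq s_\pi$. A *plan* is a path that ends with END. The optimal plan cost is $C^*$.

We write $\pi'\lhd\pi$ if $\pi'$ comes first when sequences are compared by cost, then by length, and then lexicographically (cf. Holte and Burch 2014). This is a well-order, proper prefixes precede their extensions, and $\pi'\lhd\pi$ implies $\pi'\sigma\lhd\pi\sigma$. Comparing lengths is needed only to secure these properties when there are zero-cost actions. The $\lhd$-least plan is denoted by $\rho$. A heuristic $h$ on paths is *$\{\rho\}$-path admissible* if $\mathcal C(\pi)+h(\pi)\le C^*$ for every prefix $\pi$ of $\rho$.

## Intended Effects and Least Achievers

We take intended effects in their minimal-precondition form. If $\rho=\pi\sigma$ with $\sigma$ nonempty, then $IE(\pi)$ consists of the minimal subsets of $s_\pi$ in which $\sigma$ is applicable. For all other paths, $IE(\pi)=\emptyset$. A *library* $\mathcal L$ is a set of paths, and the possible intended effects of $\pi$ are

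$$PIE_{\mathcal L}(\pi)=\{X\subseteq s_\pi\mid\text{no }\pi'\in\mathcal L\text{ with }\pi'\lhd\pi\text{ achieves }X\}.$$

Karpas and Domshlak (2012, Theorems 5 and 6) show that $IE(\pi)\subseteq PIE_{\mathcal L}(\pi)$, and describe the latter by the clauses $s_\pi\setminus s_{\pi'}$. The inclusion holds because a path $\pi'\lhd\pi$ achieving an intended effect would give a plan $\pi'\sigma\lhd\rho$. Each clause is used as a landmark, consisting of the actions that have a precondition in the clause.

We first identify the most that a library can offer.

**Definition 1 (Least Achiever)**
*If some path achieves $X$, then the* least achiever $\pi_X$ *is the $\lhd$-least such path. We write $PIE_*(\pi)=\{X\mid\pi=\pi_X\}$.*

In particular, $\rho=\pi_{\{p_g\}}$. The set $PIE_*(\pi)$ is what the library of all paths gives, so for every $\mathcal L$,

$$IE(\pi)\subseteq PIE_*(\pi)\subseteq PIE_{\mathcal L}(\pi).$$

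Nothing more can be excluded without looking at the goal. Indeed, let $\pi=\pi_X$ not contain END, and replace the precondition of END by $X$. Then $\pi\cdot\langle\text{END}\rangle$ becomes the least plan, and $X$ becomes the intended effect of $\pi$.

To obtain a cost estimate, we set aside a part of each action's cost as a charge for its preconditions.

**Definition 2 (Meter)**
*A* meter *is a triple $(R,\theta,h_0)$ such that:*

- *$R\subseteq P\setminus\{p_g\}$ and $\theta>0$, and the residual costs $\mathcal C'(a)=\mathcal C(a)-\theta\,|\mathsf{pre}(a)\cap R|$ are non-negative;*
- *$h_0:2^P\to[0,\infty]$ is zero on states containing $p_g$, satisfies $h_0(t)\le h_0(s)$ for $s\subseteq t$, and satisfies $h_0(s)\le\mathcal C'(a)+h_0(s[\![a]\!])$ whenever $a$ is applicable in $s$.*

*The* price *of $X\subseteq P$ is $b(X)=h_0(X)+\theta\,|X\cap R|$.*

The base heuristic $h_0$ can be zero, or $h^{\max}$ or a projection heuristic under $\mathcal C'$. Every task has a meter. If all costs are positive, one can take $R=P\setminus\{p_g\}$, $h_0=0$ and $\theta=\min_a\mathcal C(a)/\max\{1,|\mathsf{pre}(a)|\}$.

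Let $X\in IE(\pi)$ and $\rho=\pi\sigma$. Minimality gives $X\subseteq\mathsf{pre}(\sigma)$, so $\theta|X\cap R|\le\mathcal C(\sigma)-\mathcal C'(\sigma)$. Since $\sigma$ leads from $X$ to the goal, $h_0(X)\le\mathcal C'(\sigma)$. Hence

$$\mathcal C(\pi)+b(X)\le C^*. \tag{1}$$

Only sets that satisfy (1) need to be refuted by shortcuts. The next theorem will ensure that their least achievers are reached by the search.

**Theorem 1 (Regression)**
*If $\pi_X=\alpha\beta$, then there is a set $Y\subseteq X\cup\mathsf{pre}(\beta)$ such that $\alpha=\pi_Y$ and, for every meter, $b(Y)\le\mathcal C(\beta)+b(X)$.*

The proof is in Appendix A.

## From Shortcuts to a Rank Estimate

We would like to use the least price of a member of $PIE_{\mathcal L}(\pi)$ as our estimate. Already for $h_0=0$, this is a hitting set problem. We relax it algebraically.

Fix a meter and identify $R$ with $\{1,\dots,n\}$. For $s\subseteq P$, let

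$$f_s(z)=\prod_{p\in R\setminus s}(z-p),\qquad v_s=\big(f_s(0),f_s(1),\dots,f_s(n)\big).$$

Coordinate $0$ of $v_s$ is never zero, and coordinate $p\in R$ is nonzero exactly when $p\in s$. The tensor power $v^{\otimes j}$ lists all ordered products of $j$ coordinates of $v$, with $v^{\otimes0}=1$.

**Definition 3 (Rank Estimate)**
*The* rivals *of $\pi$ in $\mathcal L$ are the states $s_{\pi'}$ with $\pi'\in\mathcal L$, $\pi'\lhd\pi$ and $s_\pi\setminus R\subseteq s_{\pi'}$. The* degree $\deg_{\mathcal L}(\pi)$ *is the least $j\in\{0,\dots,n\}$ such that*

$$v_{s_\pi}^{\otimes j}\notin\operatorname{span}_{\mathbb R}\{v_t^{\otimes j}\mid t\text{ is a rival of }\pi\text{ in }\mathcal L\}, \tag{2}$$

*and is $\infty$ if there is none. The* rank estimate *is $h_{\mathcal L}(\pi)=h_0(s_\pi)+\theta\deg_{\mathcal L}(\pi)$.*

By linear duality, (2) says that some homogeneous polynomial of degree $j$ in $x_0,\dots,x_n$ vanishes at the vectors of all rivals but not at $v_{s_\pi}$. Multiplying this polynomial by $x_0$ shows that if (2) holds for $j$, it holds for all larger exponents.

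**Theorem 2**
*For every $X\in PIE_{\mathcal L}(\pi)$ we have $h_{\mathcal L}(\pi)\le b(X)$. For finite $\mathcal L$, the degree is computable in time polynomial in the sizes of $\Pi$, $\pi$ and $\mathcal L$.*

**Proof:** The monomial $\prod_{p\in X\cap R}x_p$ is nonzero at $v_{s_\pi}$, since $X\subseteq s_\pi$. A rival $t$ contains $X\setminus R$ but not $X$. It therefore lacks a fact of $X\cap R$, and the monomial vanishes at $v_t$. Thus $\deg_{\mathcal L}(\pi)\le|X\cap R|$. Also $h_0(s_\pi)\le h_0(X)$, which proves the inequality.

To test (2), we compare the rank of the rivals' tensors with the rank after adding $v_{s_\pi}^{\otimes j}$. A family of real vectors has the same rank as its matrix of inner products, and

$$\langle v_s^{\otimes j},v_t^{\otimes j}\rangle=\langle v_s,v_t\rangle^j.$$

This is the polynomial kernel (Boser, Guyon, and Vapnik 1992), and it spares us from writing down the tensors. The coordinates of $v_s$ are integers of absolute value at most $n^n$. For $j\le n$, the matrix entries thus have $O(n^2\log n)$ bits. The rank of an integer matrix is computable in polynomial time (Edmonds 1967). ■

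Theorems 1 and 2 together give, for every library $\mathcal L$ and every prefix $\alpha$ of a least achiever $\pi_X$,

$$\mathcal C(\alpha)+h_{\mathcal L}(\alpha)\le\mathcal C(\pi_X)+b(X). \tag{3}$$

Taking $X=\{p_g\}$ shows that the rank estimate is $\{\rho\}$-path admissible.

The benefit of this relaxation is that few paths can have low degree. Call a state $s$ *$d$-close* to $U\subseteq P$ if $s=U\setminus D$ for some $D\subseteq U\cap R$ with $|D|\le d$.

**Theorem 3**
*Let $\pi_1\lhd\dots\lhd\pi_N$ end in states that are $d$-close to the same set $U$. Suppose each $\pi_i$ has degree at most $q$ with respect to some library containing $\pi_1,\dots,\pi_{i-1}$. Then $N\le\binom{d+q}{q}$.*

**Proof:** If $s$ is $d$-close to $U$, then $f_s$ is $f_U$ times a polynomial of degree at most $d$. Hence $v_s=\sum_{i=0}^d\lambda_iw_i$ for some reals $\lambda_i$, where $w_i$ lists the values of $z^if_U(z)$ at $0,\dots,n$. Expand $v_s^{\otimes q}$ and collect the terms by monomials of degree $q$ in $\lambda_0,\dots,\lambda_d$. This writes $v_s^{\otimes q}$ as a linear combination of $\binom{d+q}{q}$ tensors that do not depend on $s$.

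The $N$ end states agree outside $R$, so those of $\pi_1,\dots,\pi_{i-1}$ are rivals of $\pi_i$. Since (2) holds for $\pi_i$ with exponent $q$, its tensor lies outside the span of the earlier ones. The $N$ tensors are therefore linearly independent. ■

In the river example, let $R$ be the tools, $\theta=1$ and $d=q=2$. For each pair $D\subseteq\{1,2,3,4\}$, the monomial of the complementary pair is nonzero on the crossing that loses $D$ and zero on the other five. These six crossings thus span the whole space of dimension at most $\binom42=6$, and the seventh has degree at least 3.

## Obtaining a Library from the Search

Our procedure, *rank search*, is $A^*$ on paths with re-evaluation, inherited priorities, and ties broken by $\lhd$. It keeps a library $\mathcal K$, initially empty, and a queue of entries $(F,\pi)$, initially holding $(0,\langle\rangle)$. Entries are ordered by $F$ and then by $\lhd$. While the queue is nonempty, it does the following.

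1. Remove the least entry $(F,\pi)$ and compute $F'=\lceil\mathcal C(\pi)+h_{\mathcal K}(\pi)\rceil$.
2. If $F'=\infty$, discard $\pi$. If $F<F'<\infty$, insert $(F',\pi)$.
3. If $F'\le F$, *expand $\pi$ at level $F$*: add $\pi$ to $\mathcal K$, return $\pi$ if $p_g\in s_\pi$, and otherwise insert $(F,\pi\cdot\langle a\rangle)$ for every action $a$ applicable in $s_\pi$.

We can now state the main result.

**Theorem 4**
*For every task and meter, rank search terminates. Apart from evaluations of $h_0$, its running time is polynomial in the size of the input and the number of expansions. If the task is solvable, then the following hold.*

*(i) Optimality. The search returns $\rho$, which it expands at level $\lceil C^*\rceil$.*

*(ii) Accuracy. Once a path $\pi$ has been expanded at level $F$,*

$$X\in PIE_{\mathcal K}(\pi')\iff X\in PIE_*(\pi')$$

*for all paths $\pi'\unlhd\pi$ and all $X$ with $\mathcal C(\pi')+b(X)\le F$. In particular, at termination this holds for every prefix of $\rho$ and every set satisfying (1) for that prefix.*

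*(iii) Effort. Let $\Delta=\lceil C^*\rceil-h_0(s_0)$ and $q=\lfloor\Delta/\theta\rfloor$. Let $d$ and $U_1,\dots,U_m$ be such that every path $\pi$ with $\mathcal C(\pi)+h_0(s_\pi)\le\lceil C^*\rceil$ ends in a state $d$-close to some $U_i$. Then the number of expansions is at most*

$$(\Delta+1)\;m\binom{d+q}{q}.$$

*Termination, (i) and (iii) remain true if $h_{\mathcal K}$ is replaced by its maximum with any fixed $\{\rho\}$-path admissible heuristic.*

**Proof:** All proper prefixes of a queued path are in $\mathcal K$. If a queued path has the same end state as one of them, that state is a rival, and the degree is $\infty$. So no expanded path visits a state twice, and only finitely many paths are generated. Each is generated once. It is evaluated at most $n+2$ times, because its $F'$ has at most $n+1$ possible finite values and each reinsertion raises its priority. This gives termination. With $N$ expansions, at most $N|A|+1$ paths are generated, each of length at most $N$, so Theorem 2 gives the running time.

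We use two properties of the queue.

**I.** *The removed entries form a strictly increasing sequence.* This holds because each inserted entry is larger than the one just removed.

**II.** *Let $X$ be achievable with $b(X)<\infty$, and put $F_X=\lceil\mathcal C(\pi_X)+b(X)\rceil$. At the start of any iteration with $\pi_X\notin\mathcal K$, the queue holds an entry $(F,\alpha)$ such that $\alpha$ is a prefix of $\pi_X$ and $F\le F_X$.* This is true initially. When such an entry is removed, (3) gives $F'\le F_X$. So either $\alpha$ is reinserted with priority at most $F_X$, or it is expanded. In the latter case the search stops, or $\alpha=\pi_X$ enters $\mathcal K$, or the next prefix of $\pi_X$ is inserted with priority $F$.

Note that the entry in II is at most $(F_X,\pi_X)$.

For (i), apply II to $X=\{p_g\}$. The queue never runs empty, and every removed entry is at most $(\lceil C^*\rceil,\rho)$. The search must therefore return some $\pi$ achieving $p_g$, at some level $F$. Then $\rho\unlhd\pi$ and $F\ge\lceil\mathcal C(\pi)\rceil\ge\lceil C^*\rceil$. Hence $(F,\pi)=(\lceil C^*\rceil,\rho)$.

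For (ii), the implication from right to left holds for every library. For the converse, suppose $X\subseteq s_{\pi'}$ and $X\notin PIE_*(\pi')$. Then $\pi_X\lhd\pi'\unlhd\pi$. Also $F_X\le F$, because $\mathcal C(\pi_X)\le\mathcal C(\pi')$ and $F$ is an integer. Thus $(F_X,\pi_X)$ is smaller than $(F,\pi)$. By II, $\pi_X$ was already in $\mathcal K$ when $(F,\pi)$ was removed, so $X\notin PIE_{\mathcal K}(\pi')$.

For (iii), the empty path is expanded first, at a level of at least $h_0(s_0)$. By I and (i), all levels are integers between $h_0(s_0)$ and $\lceil C^*\rceil$, so there are at most $\Delta+1$ of them. When a path $\pi$ is expanded,

$$\mathcal C(\pi)+h_0(s_\pi)+\theta\deg_{\mathcal K}(\pi)\le\lceil C^*\rceil.$$

Hence $s_\pi$ is $d$-close to some $U_i$. Moreover, $h_0(s_0)\le\mathcal C'(\pi)+h_0(s_\pi)\le\mathcal C(\pi)+h_0(s_\pi)$, so $\deg_{\mathcal K}(\pi)\le q$.

Fix a level and an index $i$, and consider the paths expanded at that level whose end states are $d$-close to $U_i$. By I they are expanded in $\lhd$-increasing order, and each is expanded with its predecessors already in $\mathcal K$. Theorem 3 bounds their number by $\binom{d+q}{q}$. Summing over levels and indices proves (iii).

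Finally, (i) uses (3) only for $X=\{p_g\}$, where it is $\{\rho\}$-path admissibility. Beyond (i), part (iii) needs only that the estimate is at least $h_{\mathcal K}$. Both properties, and the termination argument, survive taking the stated maximum. ■

The last clause allows us to keep the heuristic of Karpas and Domshlak alongside ours. The resulting estimate is never below theirs and still obeys (iii).

The sets $U_i$ occur only in the analysis, so the bound holds for the best choice of them. Two choices are worth spelling out.

First, suppose the reachable states have $m$ different projections $s\setminus R$. The sets $s\cup R$, with $d=n$, give at most $(\Delta+1)\,m\binom{n+q}{q}$ expansions. For fixed $q$ this is polynomial in $n$, $m$ and $\Delta$, although there may be $m2^n$ states.

Second, consider a unit-cost task with optimal plan length $k$, in which each action requires at most $\kappa\ge1$ facts of $s_0$ and deletes at most $\delta$ of them. Suppose $s_\pi\setminus s_0$ takes $m$ values on paths of length at most $k$. The meter $(s_0,1/\kappa,0)$ and the sets $s_\pi\cup s_0$ give $d=\delta k$ and $q=\kappa k$, and hence at most

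$$(k+1)\,m\,2^{(\kappa+\delta)k}$$

expansions. For example, when a walker may not revisit a vertex of a graph, $s_\pi\setminus s_0$ need only record the position and the step number. Domain-independent forward search then has the single-exponential dependence on $k$ known from color coding (Alon, Yuster, and Zwick 1995). We claim no improvement over specialized algorithms for that problem.

## Worst-Case Evaluation

We now compare Theorem 4 with other ways of using shortcuts. Call a path *unavoidable* for a heuristic $h$ if each of its prefixes $\alpha$ is the only path to $s_\alpha$ and satisfies $\mathcal C(\alpha)+h(\alpha)<C^*$. Under any tie-breaking and re-evaluation policy, $A^*$ expands all unavoidable paths before returning a plan. Until it has done so, some prefix of one of them is open with priority below $C^*$.

All our examples have the same form. Take a directed acyclic multigraph on nodes $V$, with a start node $o$ and a node $u_0$ that has no outgoing edges. Each edge $e$ carries a set $D_e\subseteq R$. A *route* is a path from $o$ to $u_0$. We require that all routes have the same length $\ell$, and that each route $\omega$ leaves a nonempty set $S_\omega=R\setminus\bigcup_{e\in\omega}D_e$.

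Given parameters $r\ge1$, $W\ge1$ and $c\in\{0,1\}$, the task has facts $V\cup R\cup\{u_1,\dots,u_r,z,z',p_g\}$, initial state $\{o\}\cup R$, and the following actions.

| action | pre | add | del | cost |
|---|---|---|---|---|
| edge $e$ from $u$ to $u'$ | $u$ | $u'$ | $\{u\}\cup D_e$ | $c$ |
| $\mathit{read}(j,p)$, for $1\le j\le r$, $p\in R$ | $u_{j-1},p$ | $u_j$ | $u_{j-1}$ | $W$ |
| $\mathit{charge}$ | $u_r$ | $z$ | none | 1 |
| $\mathit{spend}$ | $z$ | $z'$ | $z$ | 1 |
| END | $z,z'$ | $p_g$ | none | 1 |

An optimal plan consists of a route $\omega$, then $r$ reads of facts from $S_\omega$, and then $\tau=\langle\mathit{charge},\mathit{spend},\mathit{charge},\text{END}\rangle$. Thus $C^*=c\ell+rW+4$. We always use the meter $(R,W,0)$, so that $\Delta=C^*$. The reachable states have at most $|V|+r+7$ projections $s\setminus R$, and we apply Theorem 4 with the sets $s\cup R$.

### Exact Hitting Sets

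Let $h^{\mathrm{hit}}(\alpha)$ be the least cost of a set of actions $H$ such that $\mathsf{pre}(H)$ meets $s_\alpha\setminus s_{\alpha'}$ for *every* path $\alpha'\lhd\alpha$. This is the exact hitting set heuristic (cf. Bonet and Helmert 2010) for the landmarks of the largest possible library.

**Theorem 5**
*For all $m,d,r\ge1$, there is a task of size polynomial in $m+d+r$ with at least $m\binom{d+r}{r}$ paths that are unavoidable for $h^{\mathrm{hit}}$. On this task, Theorem 4(iii) applies with the same $d$ and $q=r+4$, and its bound exceeds this number by a factor polynomial in $d+r$.*

**Proof:** Let $R=\{1,\dots,d+r\}$, $c=0$ and $W=1$. The nodes are $o=(0,0)$, the pairs $(j,p)$ with $1\le j\le d$ and $p\in R$, further nodes $g_1,\dots,g_m$, and $u_0$. For $p'>p$, an edge from $(j-1,p)$ to $(j,p')$ deletes $p'$. Edges with $D_e=\emptyset$ lead from every $(d,p)$ to every $g_i$, and from every $g_i$ to $u_0$.

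There are $m\binom{d+r}{r}$ paths that end at some $g_i$. Let $\pi$ be one of them, and write $X=s_\pi=\{g_i\}\cup S$, where $|S|=r$. Facts are deleted in increasing order, so each prefix of $\pi$ is the only path to its end state. Any path achieving $X$ ends at $g_i$ and has deleted exactly $R\setminus S$. Hence $\pi=\pi_X$.

Let $H$ consist of all edge actions and the actions $\mathit{read}(1,p)$ for $p\in S$. It costs $r$. By Theorem 1, each prefix $\alpha$ of $\pi$ is the least achiever of some $Y\subseteq\mathsf{pre}(H)$. Such a $Y$ meets $s_\alpha\setminus s_{\alpha'}$ for every path $\alpha'\lhd\alpha$. So $\mathcal C(\alpha)+h^{\mathrm{hit}}(\alpha)\le r<C^*$, and $\pi$ is unavoidable.

The bound of Theorem 4 is at most $(r+5)\big(m+d(d+r)+r+9\big)\binom{d+r+4}{d}$, and $\binom{d+r+4}{d}\le(d+1)^4\binom{d+r}{d}$. ■

### Cost Partitioning and Operator Counting

We next bound what a linear program can obtain from constraints that each concern a single shortcut. Let $\Sigma(\alpha)$ be the set of sequences $\sigma$ such that $\alpha\sigma$ is a plan. Let $\Sigma(\alpha,\alpha')$ consist of those members of $\Sigma(\alpha)$ that are not applicable in $s_{\alpha'}$. Write $\mathrm{cnt}(\sigma)\in\mathbb R^A$ for the vector of action counts of $\sigma$, and $\mathrm{set}(\sigma)$ for the indicator vector of the actions it uses.

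**Definition 4 (Pairwise Heuristics)**
*For $\mu\in\{\mathrm{cnt},\mathrm{set}\}$, let $h^\mu(\alpha)$ be the infimum of $\sum_a\mathcal C(a)y_a$ over*

$$y\in\operatorname{conv}\mu(\Sigma(\alpha))\ \cap\bigcap_{\text{paths }\alpha'\lhd\alpha}\operatorname{conv}\mu(\Sigma(\alpha,\alpha')).$$

*A heuristic is* pairwise *if its value on any path $\alpha$ is always at most $\max\{h^{\mathrm{set}}(\alpha),\,h^{\mathrm{cnt}}(\alpha)-1\}$.*

This class contains every non-negative cost partitioning over ordinary action landmarks and shortcut landmarks, for every library. Each member of $\Sigma(\alpha)$ uses an action of each ordinary landmark. Each member of $\Sigma(\alpha,\alpha')$ uses an action with a precondition in $s_\alpha\setminus s_{\alpha'}$. So any $y$ feasible for $h^{\mathrm{set}}$ has weight at least 1 on each landmark $L_j$, and for any cost partition $\sum_j\mathcal C_j\le\mathcal C$,

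$$\sum_j\min_{a\in L_j}\mathcal C_j(a)\le\sum_j\sum_a\mathcal C_j(a)y_a\le\sum_a\mathcal C(a)y_a.$$

In particular, both heuristics of Karpas and Domshlak are pairwise.

Similarly, $h^{\mathrm{cnt}}$ bounds every operator-counting linear program (Pommerening et al. 2014) in which each constraint is valid for all of $\Sigma(\alpha)$ or for all of one $\Sigma(\alpha,\alpha')$. Since $h^{\mathrm{cnt}}$ is at least the perfect heuristic, it has no unavoidable paths. We therefore subtract one unit from it, following Helmert and Röger (2008). Nothing is subtracted from the landmark heuristics.

**Theorem 6**
*There are two families of tasks of size $2^{O(k)}$ that rank search, with the meter above, solves in time $2^{O(k)}$, and on which every pairwise heuristic has at least the following number of unavoidable paths:*

*(a) $2^{k^2}$, in a family with action costs $1$ and $k$;*

*(b) $k^{(1-o(1))k}$, in a family with unit costs and at most two preconditions, one add effect and two delete effects per action.*

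**Proof:** We first show that every route is unavoidable, provided that

$$|S_\omega\setminus S_{\omega'}|\ge|S_\omega|/r\quad\text{for all routes }\omega\ne\omega'. \tag{4}$$

Let $\omega=\alpha\beta$ be a route. If another path $\alpha'$ reached $s_\alpha$, then $\alpha'\beta$ would be another route leaving $S_\omega$, contrary to (4). So $\alpha$ is the only path to its end state.

Put $M=|S_\omega|$. Given an enumeration $p_0,\dots,p_{M-1}$ of $S_\omega$ and an integer $\lambda$, define for $0\le i<M$

$$\sigma_i=\beta\cdot\big\langle\mathit{read}(1,p_i),\,\mathit{read}(2,p_{i-\lambda}),\dots,\mathit{read}(r,p_{i-(r-1)\lambda})\big\rangle\cdot\tau,$$

with indices taken modulo $M$. Each $\alpha\sigma_i$ is an optimal plan. Let $y$ be the average of the vectors $\mathrm{cnt}(\sigma_i)$. It gives weight $1/M$ to each $\mathit{read}(j,p)$ with $p\in S_\omega$, so it depends neither on the enumeration nor on $\lambda$. It lies in $\operatorname{conv}\mathrm{cnt}(\Sigma(\alpha))$ and has cost $C^*-\mathcal C(\alpha)$.

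Now let $\alpha'\lhd\alpha$ be a path. We choose the enumeration and $\lambda$ so that no $\sigma_i$ is applicable after $\alpha'$. There are two cases.

- If $\alpha'\beta$ is not a route, any choice works, since the first read is applicable only at the end of a route.
- If $\omega'=\alpha'\beta$ is a route, then $\omega'\ne\omega$. List the facts of $S_\omega\setminus S_{\omega'}$ first, and let $\lambda$ be their number. By (4), $r\lambda\ge M$. For each $i$, the number $j=\lfloor i/\lambda\rfloor$ is thus at most $r-1$, and $0\le i-j\lambda<\lambda$. So $\sigma_i$ reads a fact that $\omega'$ has deleted.

In both cases $y\in\operatorname{conv}\mathrm{cnt}(\Sigma(\alpha,\alpha'))$. Therefore $h^{\mathrm{cnt}}(\alpha)\le C^*-\mathcal C(\alpha)$.

Each $\sigma_i$ uses $\mathit{charge}$ twice and every other action at most once. Lowering that coordinate of $y$ by 1 thus gives a vector feasible for $h^{\mathrm{set}}$, and $h^{\mathrm{set}}(\alpha)\le C^*-\mathcal C(\alpha)-1$. Every pairwise $h$ consequently has $\mathcal C(\alpha)+h(\alpha)\le C^*-1$, and $\omega$ is unavoidable.

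It remains to construct graphs with many routes that satisfy (4).

(a) Let $k\ge5$, $R=\mathbb F_2^k\times\mathbb F_2^k$, $r=2$, $W=k$ and $c=1$. The nodes are $o=0,1,\dots,k=u_0$. For each $w\in\mathbb F_2^k$, an edge from $i-1$ to $i$ deletes all pairs $(x,x')$ with $x'_i\ne\langle w,x\rangle$.

The routes correspond to the $2^{k^2}$ binary $k\times k$ matrices $B$, and the route of $B$ leaves $\{(x,Bx)\mid x\in\mathbb F_2^k\}$. Distinct matrices agree on at most half of all vectors, so (4) holds. Theorem 4 applies with $\Delta=3k+4$, $q=3$, $m\le k+10$ and $d=4^k$. Its bound is $2^{O(k)}$.

(b) For large $k$, let $\nu=\lfloor k/\log_2k\rfloor$, and choose a prime $Q$ with $k<Q\le2k$. Then $Q^\nu\le4^k$. Let $R=\{1,\dots,k\}\times\{1,\dots,\nu\}$, $r=k$ and $W=c=1$. The nodes are the pairs $(i,\xi)$ with $0\le i\le k$ and $\xi\in\mathbb F_Q^{\nu-1}$, and $o=(0,0)$. For each $x\in\{1,\dots,\nu\}$, an edge

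$$(i-1,\xi)\longrightarrow\big(i,\ \xi+x\cdot(1,i,\dots,i^{\nu-2})\big)$$

deletes the fact $(i,x)\in R$.

Paths from $o$ to the last layer correspond to words in $\{1,\dots,\nu\}^k$. Let $u_0$ be a node of that layer reached by the most words. There are then at least $\nu^k/4^k=k^{(1-o(1))k}$ routes.

The difference of the words of two distinct routes is nonzero modulo $Q$, and it lies in the kernel of a Vandermonde matrix with $\nu-1$ rows. Any $\nu-1$ columns of this matrix are independent, so the words differ in at least $\nu$ positions. Hence $|S_\omega\setminus S_{\omega'}|\ge\nu$, while $|S_\omega|=k(\nu-1)$, and (4) holds. Theorem 4 applies with $\Delta=q=2k+4$, $d=k$ and $m\le(k+1)4^k+k+7$. Its bound is again $2^{O(k)}$. ■

Family (a) has size $N=2^{\Theta(k)}$, so it separates total time $N^{O(1)}$ from $N^{\Omega(\log N)}$ expansions.

The gap becomes exponential if the shortcuts $\alpha'$ in Definition 4 are restricted to subsequences of $\alpha$, as in the implementation of Karpas and Domshlak (2012). Then $\alpha'\beta$ is too short to be a route, so the proof needs only that the sets $S_\omega$ are distinct. Take $k\ge5$ consecutive pairs of parallel edges, each edge deleting a fact of its own, with $r=c=1$ and $W=k$. This task has $O(k)$ facts and actions and $2^k$ unavoidable routes. Theorem 4, with $\Delta=2k+4$, $q=2$, $d=k$ and $m\le k+9$, gives $O(k^4)$ expansions.

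## Conclusion and Future Work

We have strengthened the soundness theorem for shortcut landmarks in two respects. The closed list of rank search gives the best approximation available from any library, along the returned plan and within the cost bound. The number of expansions obeys a bound that exact hitting sets match in the worst case up to a factor polynomial in $d+q$, and that landmark cost partitioning can exceed superpolynomially.

Our results are theoretical, and the separating tasks are synthetic. Theorem 6 does not cover symmetry reduction, or forms of dominance that answer one continuation with a different one. Combining such relations with the rank estimate is a natural next step. Each evaluation also takes time that grows with the closed list, so whether the method pays off on standard benchmarks remains to be tested.

## Appendix A

**Theorem 1 (Regression)**
*If $\pi_X=\alpha\beta$, then there is a set $Y\subseteq X\cup\mathsf{pre}(\beta)$ such that $\alpha=\pi_Y$ and, for every meter, $b(Y)\le\mathcal C(\beta)+b(X)$.*

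**Proof:** If $\beta$ is empty, take $Y=X$. By removing actions from the end one at a time, it suffices to treat $\beta=\langle a\rangle$. Let $Y=(X\setminus\mathsf{add}(a))\cup\mathsf{pre}(a)$.

Since $\alpha\beta$ is a path achieving $X$, we have $\mathsf{pre}(a)\subseteq s_\alpha$ and $X\setminus\mathsf{add}(a)\subseteq s_\alpha\setminus\mathsf{del}(a)$. Hence $\alpha$ achieves $Y$. Moreover, in every state $t\supseteq Y$, the action $a$ is applicable and $X\subseteq t[\![a]\!]$. If a path $\alpha'\lhd\alpha$ achieved $Y$, then $\alpha'\beta\lhd\pi_X$ would achieve $X$, which is impossible. Thus $\alpha=\pi_Y$.

Taking $t=Y$ gives $h_0(Y)\le\mathcal C'(a)+h_0(Y[\![a]\!])\le\mathcal C'(a)+h_0(X)$. Also $\theta|Y\cap R|\le\theta|X\cap R|+\mathcal C(a)-\mathcal C'(a)$. Adding the two inequalities yields $b(Y)\le\mathcal C(a)+b(X)$. ■
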